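# The Price of Sharing Clients in Multi-Model Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-model Federated Learning (FL), $N$ clients train $M$ unrelated models, and each client serves one model per round. Bhuyan, Moharir and Joshi proved an $O(M/t)$ error bound after $t$ rounds for their round-robin variant of FedAvg. We determine how much better any assignment of clients to models can be. Suppose each model has its own order of the clients along which the partial sums of the gradients at its optimum have norm at most $H$. With one local step, a model free to follow its order has error $O(HM/(Nt))$. We construct quadratic losses on which every joint schedule leaves some model with root-mean-square error $\Omega(HM^{2/3}/(\sqrt N\,t))$ infinitely often. We also prove a matching upper bound for all smooth, strongly convex losses, with no logarithmic loss. For $N=M$, sharing clients therefore costs a factor $\Theta(M^{1/6})$. With several local steps, the optimal gain over sequential training is $\Theta(\min\{M,M^{1/3}\sqrt N\})$.

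**Keywords:** Federated Learning · Lower Bounds · Discrepancy

## 1 Introduction

In Federated Learning, a server improves a model by averaging updates that clients compute on their own data. When only some clients take part in a round, the order in which they are used affects the error. A random order without repetition is better than independent sampling [6, 7]. An order in which the clients' gradients cancel quickly is better still [9, 10].

The starting point for this work is the paper of Bhuyan, Moharir and Joshi [1], in which $M$ models divide one pool of clients among themselves in every round. Their algorithms, MFA-Rand and MFA-RR, are analysed by following one model and treating it as a single-model system with partial participation. This loses nothing for symmetric random assignments. It does not identify the best assignment, because different models may want the same client at the same time. We show that these conflicts have a polynomial cost, and we find its exact order.

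### 1.1 Our Contributions

We measure an instance by the *herding bound* $H$: each model, considered alone, can order the clients so that the partial sums of their gradients at its optimum have norm at most $H$. Table 1 compares the resulting errors.

**Table 1.** Error multiplied by $t$, for one full-gradient local step and fixed smoothness and strong convexity constants. $G$ is the gradient bound of [1].

| Schedule | Error $\times\,t$ | Source |
|---|---|---|
| MFA-RR | $O(GM)$ | [1] |
| MFA-RR, analysed as reshuffling | $O(HM/\sqrt N)$ | method of [6, 7] |
| One model in its own order, conflicts ignored | $O(HM/N)$ | method of [9, 10] |
| **Best feasible schedule, worst instance** | $\Theta(HM^{2/3}/\sqrt N)$ | Theorems 1 and 2 |

Our main result is the lower bound in the last row. It covers schedules that are randomized, adaptive and fully informed about the losses. The upper bound shows that, in the worst case, scheduling improves on MFA-RR by a factor of order exactly $M^{1/3}$.

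We then determine the best possible gain over sequential training. A gain linear in $M$ is achievable up to $M\asymp N^{3/4}$ and no further. For MFA-RR the threshold is $N^{1/2}$.

Finally, we show that for $N=M$ the factor $M^{1/6}$ disappears if clients may stay idle. Keeping every client busy can thus be polynomially worse than leaving capacity unused.

### 1.2 Related Work

Multi-model FL was proposed in [2] and analysed in [1]. Later work treats fairness [3], asynchrony [4] and variance-optimal sampling [5]. These papers give upper bounds for particular algorithms. We know of no earlier lower bound that separates joint scheduling from the single-model view.

For one model, reshuffled and cyclic participation are studied in [6, 7, 8]. GraB [9] uses herding to beat reshuffling, and [10] carries it over to client ordering. Cha, Lee and Yun [11] prove lower bounds for arbitrary orders. A single-model bound cannot give Theorem 1, since each model in our instance converges quickly on its own.

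Several sequences are ordered at once in coordinated GraB [12] and in the colorful and matrix Steinitz lemmas [13, 14]. There the sequences are permuted independently and their total is controlled. Here each sequence is controlled separately, and the permutations must not collide.

Our upper bound uses recursive halving, a standard device in discrepancy theory. It avoids logarithms through the method behind the proof of the Komlós conjecture by Guo, Fang and Lu [15], in the form given by Karingula and Lovett [16]. We also use dependent rounding [17], the comparison points of [6], and a minimax argument of the kind used in [18].

## 2 Setting

There are $M$ models and $N=qM$ clients. Model $m$ minimizes $F^{(m)}=\frac1N\sum_{k=1}^NF_k^{(m)}$, whose minimizer is $\mathbf w_*^{(m)}$. We write
$$\mathbf v_k^{(m)}=\nabla F_k^{(m)}(\mathbf w_*^{(m)}),\qquad\text{so that}\qquad \sum_k\mathbf v_k^{(m)}=0 .$$

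A *schedule* is any rule that, in each round $t\ge1$, partitions the clients into sets $\mathcal S_1^t,\dots,\mathcal S_M^t$ of size $q$. Each client in $\mathcal S_m^t$ starts from $\overline{\mathbf w}^{(m)}_{t-1}$ and takes $E$ full-gradient steps with learning rate $\eta_t$, as in [1, Corollary 1]. The average of the $q$ results is $\overline{\mathbf w}^{(m)}_t$, and $\overline{\mathbf w}_0^{(m)}=0$. (The appendix of [1] divides the summed updates by $N$ instead of $q$. For $E=1$ this only rescales $\eta_t$.)

A deterministic learning rate is *regular* if $0<\eta_t<1/L$, $\eta_t\to0$ and $\eta_{t+1}/\eta_t\to1$. Both learning rates analysed in [1] are regular.

**Assumption 1.** Each $F_k^{(m)}$ is $\mu$-strongly convex.

**Assumption 2.** Each $F_k^{(m)}$ is $L$-smooth. We put $\kappa=L/\mu$.

**Assumption 3.** Each model $m$ has an order $\pi_m$ of the clients with
$$\Big\|\sum_{i\le j}\mathbf v^{(m)}_{\pi_m(i)}\Big\|\le H^{(m)}\qquad\text{for all }j\le N .$$

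Assumption 3 always holds for some $H^{(m)}$. It implies that the sum over any interval of $\pi_m$, including a single client, has norm at most $2H^{(m)}$.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $M_0$ is a sufficiently large absolute constant.

### 2.1 Performance Metric

The error of model $m$ is
$$\Delta^{(m)}(t)=\Big(\mathbb E\|\overline{\mathbf w}_t^{(m)}-\mathbf w_*^{(m)}\|^2\Big)^{1/2}.$$
It is at least the expected distance used in [1], and equal to it for deterministic schedules.

## 3 Algorithms

An *$r$-block* is a matrix $A\in\{0,1\}^{M\times N}$ with column sums $r$ and row sums $qr$. A 1-block is the assignment for one round, and the all-ones matrix $J$ is the only $M$-block. A *frame* is a sequence of $M$ 1-blocks that sum to $J$. In a frame, every model meets every client once.

### 3.1 Multi-FedAvg-Round Robin (MFA-RR)

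This is the algorithm of [1]. For each frame it draws a uniformly random partition into $M$ equal groups and rotates the groups through the models.

### 3.2 Multi-FedAvg-Split (MFA-Split)

A *split* of an $r$-block $A$ is a decomposition $A=A^++A^-$ into blocks of sizes $r^+=\lceil r/2\rceil$ and $r^-=\lfloor r/2\rfloor$. Splitting $J$ recursively, with $A^+$ scheduled before $A^-$, produces a frame.

Large blocks are split so that each row is cut into few intervals of its order $\pi_m$ (Lemma 4). Blocks of size $O(M^{1/3})$ are split by plain rounding (Lemma 3). MFA-Split draws a frame from the distribution supplied by Lemma 5 and repeats it forever. This distribution depends only on $\pi_1,\dots,\pi_M$.

## 4 Lower Bound and Convergence of MFA-Split

**Theorem 1.** *Let $M\ge M_0$, let $N$ be a multiple of $M$, and let $H,\mu>0$. There are quadratic losses on $\mathbb R^N$, all with Hessian $\mu I$ and satisfying Assumption 3 with $H^{(m)}=H$, for which the following holds. For every schedule, every $E\ge1$, every regular learning rate and all large $t$,*
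$$\max_m\Big\{\Delta^{(m)}(t)+\Delta^{(m)}(t+\lfloor M/2\rfloor)\Big\}\ge c\,E\eta_tH\,\frac{M^{2/3}}{\sqrt N}.\tag{1}$$
*Moreover,*
$$\limsup_{t\to\infty}\ t\max_m\Delta^{(m)}(t)\ge c\,\frac H\mu\,\frac{M^{2/3}}{\sqrt N}.\tag{2}$$

The exponent arises as follows. We give $s$ of the models incompatible orders. In our instance, a model can keep its squared gradient sum below $KH^2$ only by using about $K$ intervals of its order. If $sK\ll N$, these $s$ models have too little freedom to load the clients evenly, and they leave an imbalance of about $\sqrt s$ per client. The other models must absorb it, which forces $MK\gtrsim\sqrt s\,N$. The two constraints meet at $s=M^{2/3}$.

**Theorem 2.** *Under Assumptions 1–3, MFA-Split with $\eta_t=\dfrac{4}{\mu EM(\lceil t/M\rceil+4\kappa)}$ satisfies, for all $M,E,t\ge1$ and every $m$,*
$$\Delta^{(m)}(t)\le C\,\frac{\kappa H^{(m)}}{\mu t}\Big(\frac{M^{2/3}}{\sqrt N}+\frac{E-1}{E}\Big)+\frac{25\kappa^2M^2}{t^2}\,\Delta^{(m)}(0).$$

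The bound is independent of the dimension, and each model is charged only for its own herding bound. For $E=1$ and fixed $\kappa$, it matches (2). The term $(E-1)/E$ comes from client drift, and Theorem 3 shows that it is also necessary.

*Remark 1.* Theorem 1 concerns FedAvg updates and guarantees that hold in every round, like those of [1]. It does not cover control variates or selected stopping rounds. Since it applies to every deterministic schedule, it also holds on every sample path of a randomized one. We do not claim it for the per-model first moment under randomized schedules.

*Remark 2.* Theorem 2 is an existence result that shows Theorem 1 to be sharp. It takes the orders $\pi_m$ as given, and we do not claim that the frame can be sampled efficiently.

## 5 Limits of the Advantage over Single-Model FL

The gain is defined in [1] as $MT_1/T_M$, where $T_M$ is the number of rounds needed to train $M$ models to accuracy $\epsilon$. There it is evaluated with upper bounds in place of $T_1$ and $T_M$. We use the true worst-case constants instead. Fix $N,E,L,\mu,H$ and put
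$$\Phi(M)=\sup_{\text{instances}}\ \inf_{\text{schedules, regular }\eta}\ \limsup_{t\to\infty}\ t\max_m\Delta^{(m)}(t),\qquad g(M)=\frac{M\,\Phi(1)}{\Phi(M)} .$$
The supremum is over instances of any dimension that satisfy Assumptions 1–3 with $H^{(m)}\le H$. Thus $\Phi(M)$ is the coefficient of $1/\epsilon$ in the number of rounds needed to reach and keep accuracy $\epsilon$.

**Theorem 3.** *Let $N\ge2$, $E\ge2$ and $\kappa\ge2$. For every divisor $M$ of $N$,*
$$c\,\frac H\mu\Big(1+\frac{M^{2/3}}{\sqrt N}\Big)\le\Phi(M)\le C\kappa\,\frac H\mu\Big(1+\frac{M^{2/3}}{\sqrt N}\Big).$$
*Consequently,*
$$\frac c\kappa\le\frac{g(M)}{\min\{M,\ M^{1/3}\sqrt N\}}\le C\kappa .$$
*If the schedule is fixed to be MFA-RR, the same holds with $M^{2/3}$ replaced by $M$ and the minimum replaced by $\min\{M,\sqrt N\}$.*

The requirement that every client works in every round is essential for Theorem 1.

**Theorem 4.** *Let $N=M$, and allow clients to idle and models to skip rounds. Under Assumptions 1–3, there are a deterministic schedule and a regular learning rate such that, for all $m$ and all $t\ge CM$,*
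$$\Delta^{(m)}(t)\le C\,\frac{\kappa H^{(m)}}{\mu t}+C\,\frac{\kappa^2M^2}{t^2}\,\Delta^{(m)}(0).$$

On the instance of Theorem 1, this beats every full-participation schedule by a factor $\Omega(M^{1/6})$ in the sense of (2).

## 6 Conclusions

We have determined the optimal worst-case error of multi-model FedAvg in terms of the herding bound of the individual models, up to the dependence on $\kappa$. It is a factor $M^{1/3}$ below the error of MFA-RR and a factor $\sqrt N/M^{1/3}$ above what the single-model view suggests. Open questions include learning the orders during training, and finding the optimal error with idling when $N>M$.

## References

1. Bhuyan, N., Moharir, S., Joshi, G.: Multi-model federated learning with provable guarantees. arXiv:2207.04330 (2022)
2. Bhuyan, N., Moharir, S.: Multi-model federated learning. arXiv:2201.02582 (2022)
3. Siew, M., et al.: Fair concurrent training of multiple models in federated learning. arXiv:2404.13841 (2024)
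4. Askin, B., et al.: FedAST: federated asynchronous simultaneous training. arXiv:2406.00302 (2024)
5. Zhang, H., et al.: Towards optimal heterogeneous client sampling in multi-model federated learning. arXiv:2504.05138 (2025)
6. Mishchenko, K., Khaled, A., Richtárik, P.: Random reshuffling: simple analysis with vast improvements. NeurIPS (2020)
7. Malinovsky, G., et al.: Federated learning with regularized client participation. arXiv:2302.03662 (2023)
8. Cho, Y.J., et al.: On the convergence of federated averaging with cyclic client participation. arXiv:2302.03109 (2023)
9. Lu, Y., Guo, W., De Sa, C.: GraB: finding provably better data permutations than random reshuffling. NeurIPS (2022)
10. Li, Y., Lyu, X., Liu, Z.: A unified analysis of stochastic gradient descent with arbitrary data permutations and beyond. arXiv:2501.16117 (2025)
11. Cha, J., Lee, J., Yun, C.: Tighter lower bounds for shuffling SGD: random permutations and beyond. ICML (2023)
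12. Cooper, A.F., et al.: Coordinating distributed example orders for provably accelerated training. arXiv:2302.00845 (2023)
13. Oertel, T., Paat, J., Weismantel, R.: A colorful Steinitz lemma with applications to block integer programs. arXiv:2201.05874 (2022)
14. Bárány, I.: A matrix version of the Steinitz lemma. arXiv:2308.10102 (2023)
15. Guo, S., Fang, E.X., Lu, J.: Vector balancing via directional total variation. arXiv:2609.11189 (2026)
16. Karingula, S.R., Lovett, S.: An elementary proof of the Komlós conjecture. arXiv:2609.20979 (2026)
17. Gandhi, R., Khuller, S., Parthasarathy, S., Srinivasan, A.: Dependent rounding and its applications to approximation algorithms. J. ACM 53 (2006)
18. Dadush, D., Garg, S., Lovett, S., Nikolov, A.: Towards a constructive version of Banaszczyk's vector balancing theorem. Theory of Computing 15 (2019)
19. Tropp, J.A.: An introduction to matrix concentration inequalities. Found. Trends Mach. Learn. 8 (2015)
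20. Bollobás, B.: The isoperimetric number of random regular graphs. European J. Combin. 9 (1988)
21. Leighton, F.T., Maggs, B.M., Rao, S.B.: Packet routing and job-shop scheduling in O(congestion + dilation) steps. Combinatorica 14 (1994)
22. Ledoux, M., Talagrand, M.: Probability in Banach Spaces. Springer (1991)
23. Rudelson, M.: Random vectors in the isotropic position. J. Funct. Anal. 164 (1999)

## A Appendix

### A.1 Method of Analysis

Both bounds reduce to the size of the sum of $\mathbf v_k^{(m)}$ over the clients that model $m$ meets in consecutive rounds. We use the standard symmetrization, contraction and Khintchine inequalities [22], together with the following results.

**(F1) Dependent rounding [17].** Let $X\in[0,1]^{M\times N}$ have integer row and column sums. There is a random 0/1 matrix $\hat X$ with the same row and column sums and with $\mathbb E\hat X=X$. For $b\in\{0,1\}$ and any set of entries in one row, the probability that all of them equal $b$ is at most the product of the individual probabilities.

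**(F2) Signed sums [16, Lemmas 1.4 and 4.1].** Let $P$ be a finitely supported distribution with mean zero. If $P$ is within total variation distance $1/3$ of each of its translates by $6u_1,\dots,6u_n$, then some signed sum $\sum_i\pm u_i$ lies in the convex hull of its support. Further, if $\zeta$ has independent coordinates with density $\frac32(1-|x|)^2$ on $[-1,1]$, then $d_{\rm TV}(\zeta,\zeta+u)\le\sqrt3\|u\|$. This is the density of [16], rescaled by 6.

**(F3) Matrix Khintchine [19].** For symmetric $n\times n$ matrices $B_i$ and independent random signs, $\mathbb E\|\sum_i\pm B_i\|_{\rm op}\le\sqrt{2\log(2n)}\,\|\sum_iB_i^2\|_{\rm op}^{1/2}$.

**(F4) Expanders [20].** For every $n\ge5$ there is a 4-regular graph on $n$ vertices in which at least $c|U|$ edges leave each vertex set $U$ with $|U|\le n/2$. (For bounded $n$, any connected 4-regular graph works.) Applying this to level sets shows that a function $g$ on the vertices with median $\theta$ satisfies $c\sum_x|g(x)-\theta|\le\sum_{\text{edges }xy}|g(x)-g(y)|$.

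**(F5) Job shops [21].** Suppose each job is a sequence of at most $D$ unit-time operations on distinct machines, and each machine has at most $D$ operations. Then there is a schedule of length at most $CD$.

### A.2 The Lower Bound

We state two lemmas, prove Theorem 1 from them, and then prove the lemmas. The first says that a slowly moving vector cannot stay nearly orthogonal to a suitable sequence of sign vectors.

**Lemma 1.** *For every $s\ge1$ there are $W\le Cs$ and $\xi_1,\dots,\xi_W\in\{\pm1\}^s$ such that, for all $h_1,\dots,h_W\in\mathbb R^s$,*
$$\sum_j|\langle\xi_j,h_j\rangle|\ge\frac1{2\sqrt s}\sum_j\|h_j\|_1-C\sqrt s\sum_{j<W}\|h_{j+1}-h_j\|_1 .$$

**The instance.** Apply Lemma 1 with $s=\lfloor M^{2/3}\rfloor$. Put $n=\lfloor N/(2W)\rfloor$, which is at least 5 because $N\ge M\ge M_0$. Take the graph of (F4) and an Euler circuit $x_1,\dots,x_{2n}$ in it. The circuit visits each vertex twice.

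Label $2Wn$ of the clients by triples $(x,j,\pm)$, where $x$ is a vertex and $1\le j\le W$. The remaining clients, fewer than $2W$, are *spare*. Let $\mathbf b_1,\dots,\mathbf b_{N-1},\mathbf b_*$ be an orthonormal basis of $\mathbb R^N$, and put $\mathbf b_0=\mathbf b_N=0$.

- For $m>s$, put $\mathbf v^{(m)}_{(x,j,\pm)}=\pm H\mathbf b_{i(x,j)}$, with distinct indices $1\le i(x,j)\le N-1$. Spare clients get the zero vector. The order $\pi_m$ lists the two clients $(x,j,\pm)$ of each pair consecutively.
- For $m\le s$, the order $\pi_m$ consists of $2n$ *segments* followed by the spare clients. Segment $i$ lists $(x_i,j,\xi_j(m))$ for $j=1,\dots,W$ if this is the first visit to $x_i$. It lists $(x_i,j,-\xi_j(m))$ if this is the second visit. Put $\mathbf v^{(m)}_{\pi_m(i)}=H(\mathbf b_i-\mathbf b_{i-1})$.

In both cases the vectors sum to zero, and their partial sums have norm at most $H$. The losses are
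$$F_k^{(m)}(\mathbf w)=\tfrac\mu2\|\mathbf w-\mathbf w_*\|^2+\langle\mathbf v_k^{(m)},\mathbf w\rangle,\qquad \mathbf w_*=(H/\mu)\,\mathbf b_* .$$

For $m\le s$ and a real function $f$ on the clients, define
$$V_m(f)=\sum_{i<N}|f(\pi_m(i+1))-f(\pi_m(i))|,\qquad R(f)=\sum_{x,j}|f(x,j,+)-f(x,j,-)| .$$

**Lemma 2.** *If $m\le s$ and $f$ vanishes on at least half of the clients, then $\sum_k|f(k)|\le C\big(R(f)+WV_m(f)\big)$.*

**Proof of Theorem 1.** Let $\tau=\lfloor M/2\rfloor$. Let $f_m(k)$ count the rounds among $t+1,\dots,t+\tau$ in which client $k$ trains model $m$. On every sample path,
$$\sum_mf_m(k)=\tau,\qquad\sum_kf_m(k)=q\tau\in[N/3,N/2].\tag{3}$$
Put $Q_m=H^{-2}\|\sum_kf_m(k)\mathbf v_k^{(m)}\|^2$. This is the sum of the squares of the terms of $V_m(f_m)$ if $m\le s$, and of the terms of $R(f_m)$ if $m>s$. These terms are integers, so
$$Q_m\ge V_m(f_m)\quad(m\le s),\qquad Q_m\ge R(f_m)\quad(m>s).\tag{4}$$

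Define $h_j^x\in\mathbb R^s$ by $h_j^x(m)=f_m(x,j,\xi_j(m))-f_m(x,j,-\xi_j(m))$. The first identity in (3) gives
$$\langle\xi_j,h_j^x\rangle=\sum_{m\le s}\big(f_m(x,j,+)-f_m(x,j,-)\big)=-\sum_{m>s}\big(f_m(x,j,+)-f_m(x,j,-)\big).$$
By the definition of the segments, $\sum_x\sum_{j<W}|h^x_{j+1}(m)-h^x_j(m)|\le V_m(f_m)$. We apply Lemma 1 at each vertex $x$ and use (4) to get
$$\sum_{m>s}Q_m\ge\sum_{x,j}|\langle\xi_j,h_j^x\rangle|\ge\frac1{2\sqrt s}\sum_{m\le s}R(f_m)-C\sqrt s\sum_{m\le s}Q_m .$$
By (3), each $f_m$ vanishes on at least half of the clients. Lemma 2 and (4) therefore give $R(f_m)\ge cN-WQ_m$ for $m\le s$. Since $W\le Cs$,
$$\sum_{m>s}Q_m+C\sqrt s\sum_{m\le s}Q_m\ge c\sqrt s\,N .$$
The coefficients on the left sum to at most $M+Cs^{3/2}\le CM$. Taking expectations,
$$\max_m\mathbb EQ_m\ge cNM^{-2/3}.\tag{5}$$

We now turn to the iterates. Let $\mathbf y_t=\overline{\mathbf w}_t^{(m)}-\mathbf w_*$ and $\alpha_t=(1-(1-\mu\eta_t)^E)/\mu$. A round of FedAvg is exactly
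$$\mathbf y_t=(1-\mu\alpha_t)\mathbf y_{t-1}-\frac{\alpha_t}q\sum_{k\in\mathcal S_m^t}\mathbf v_k^{(m)} .$$
Regularity gives $\alpha_t\to0$ and $\alpha_{t+i}/(E\eta_t)\to1$ for $1\le i\le\tau$. Hence
$$\mathbf y_{t+\tau}=\theta_t\mathbf y_t-\frac{E\eta_t}q\Big(\sum_kf_m(k)\mathbf v_k^{(m)}+o(1)\Big),$$
where $0\le\theta_t\le1$ and the $o(1)$ is uniform over sample paths. It follows that
$$\Delta^{(m)}(t)+\Delta^{(m)}(t+\tau)\ge\frac{E\eta_t}q\big(H\sqrt{\mathbb EQ_m}-o(1)\big).\tag{6}$$
With (5) and $q=N/M$, this proves (1).

If $\mu E\eta_t\ge1/(2t)$ infinitely often, then (1) gives (2). Otherwise the component of $\mathbf y_t$ along $\mathbf b_*$ has size $(H/\mu)\prod_{u\le t}(1-\mu\eta_u)^E=\Omega(t^{-1/2})$, and the left side of (2) is infinite. ∎

**Proof of Lemma 1.** Let $W$ be a power of two, and choose all signs independently and uniformly. Put $V(h)=\sum_{j<W}\|h_{j+1}-h_j\|_1$, and define the norm
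$$\Psi(h)=\sum_j\|h_j\|_2+\frac W{\sqrt s}V(h).$$
We first show that
$$\mathbb E\sup_{\Psi(h)\le1}\sum_j\langle\xi_j,h_j\rangle\le C\sqrt{s/W}.\tag{7}$$

For an interval $I$, let $X_m(I)=\sum_{j\in I}\xi_j(m)$. Let $\Theta_m$ be the maximum of $|X_m(I)|/(W|I|)^{1/4}$ over dyadic intervals. Since $\mathbb EX_m(I)^8\le105|I|^4$,
$$\mathbb E\Theta_m^8\le105\sum_{I\text{ dyadic}}|I|^2/W^2\le210 .$$
Any interval is a disjoint union of dyadic intervals, with at most two of each length. Summing a geometric series and then using the weighted AM–GM inequality, we get, for every interval $I$,
$$|X_m(I)|\le13\Theta_m(W|I|)^{1/4}\le\sqrt W+\beta_m|I|,\qquad\beta_m=\frac{(13\Theta_m)^4}{\sqrt W}.$$
The moment bound gives $\mathbb E\|\beta\|_2\le C\sqrt{s/W}$.

Write the sequence $g(j)=h_j(m)$ as $\int_0^\infty(\mathbf 1_{g>\theta}-\mathbf 1_{g<-\theta})\,d\theta$, and divide each level set into maximal intervals. Their number integrates to at most $|g(1)|+\sum_j|g(j+1)-g(j)|$. Their total length integrates to $\sum_j|g(j)|$. Summing over $m$,
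$$\sum_j\langle\xi_j,h_j\rangle\le\sqrt W\big(\|h_1\|_1+V(h)\big)+\|\beta\|_2\sum_j\|h_j\|_2 .$$
We have $\|h_1\|_1\le\frac1W\sum_j\|h_j\|_1+V(h)$. Hence both $\|h_1\|_1$ and $V(h)$ are at most $\frac{\sqrt s}W\Psi(h)$, which proves (7).

By symmetrization, contraction and the symmetry of the $\xi_j$,
$$\mathbb E\sup_{\Psi(h)\le1}\sum_j\big(\mathbb E|\langle\xi_j,h_j\rangle|-|\langle\xi_j,h_j\rangle|\big)$$
is at most twice the left side of (7). Choose $W\le Cs$ so that this is at most $1/5$, and fix signs for which the supremum is at most $1/5$. Khintchine's inequality gives $\mathbb E|\langle\xi_j,h_j\rangle|\ge\|h_j\|_2/\sqrt2$. By homogeneity, every $h$ satisfies
$$\sum_j|\langle\xi_j,h_j\rangle|\ge\frac12\sum_j\|h_j\|_2-\frac W{5\sqrt s}V(h).$$
The lemma follows from $\|h_j\|_2\ge\|h_j\|_1/\sqrt s$. ∎

**Proof of Lemma 2.** Write $V=V_m(f)$ and $R=R(f)$, and let $a_i$ be the mean of $f$ on segment $i$. Comparing the $j$th entries of consecutive segments and averaging over $j$ gives $\sum_{i<2n}|a_{i+1}-a_i|\le V$. In particular $|a_{2n}-a_1|\le V$.

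Let $g(x)$ be the mean at the first visit to $x$, and let $\delta(x)$ be the absolute difference between the means at the two visits. Then $\sum_x\delta(x)\le R/W$. The circuit uses each edge once, so
$$\sum_{\text{edges }xy}|g(x)-g(y)|\le2V+4R/W .$$
By (F4), a median $\theta$ of $g$ satisfies
$$\sum_i|a_i-\theta|\le2\sum_x|g(x)-\theta|+\sum_x\delta(x)\le C(V+R/W).$$

Attach the spare clients to the last segment. Each segment now has at most $3W$ clients. On segment $i$, the value $|f-a_i|$ is at most the variation of $f$ along that segment. Hence
$$\sum_k|f(k)-\theta|\le3W\Big(V+\sum_i|a_i-\theta|\Big)\le C(WV+R).$$
Finally, zero is a median of $f$, so $\sum_k|f(k)|\le\sum_k|f(k)-\theta|$. ∎

### A.3 Convergence of MFA-Split

We use the following notation.

1. $\mathcal H^2=\sum_m(H^{(m)})^2$.
2. For $D\in\mathbb R^{M\times N}$, the seminorm $\|D\|_v$ is given by $\|D\|_v^2=\sum_m\|\sum_kD_{mk}\mathbf v_k^{(m)}\|^2$. Note that $\|J\|_v=0$.
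3. $\rho_m(A)$ is the number of *runs*, that is, maximal intervals of ones, in row $m$ of $A$ when it is read in the order $\pi_m$. We put $\rho(A)=\sum_m\rho_m(A)(H^{(m)})^2$.
4. For an $r$-block, $\lambda(A)=q^{-1/2}\|A/r-J/M\|_{\rm op}$.
5. The *defect* of a split is $D=A^+-\frac{r^+}rA=\frac{r^-}rA-A^-$.

**Lemma 3.** *Every $r$-block with $r\ge2$ has a split with $\|D\|_v^2\le2qr\mathcal H^2$.*

**Lemma 4.** *Let $M\ge M_0$ and $r\ge M^{1/3}$. Every $r$-block $A$ with $\lambda(A)\le1/2$ has a split with*

- *(i)* $\|D\|_v^2\le C\big(\rho(A)+qr^{1/3}\mathcal H^2\big)$,
- *(ii)* $\rho(A^+)+\rho(A^-)\le\frac54\rho(A)+Cqr^{1/3}\mathcal H^2$,
- *(iii)* $\lambda(A^\pm)\le\lambda(A)+Cr^{-1/6}$.

**Lemma 5.** *There is a distribution over frames, depending only on $\pi_1,\dots,\pi_M$, such that under Assumption 3,*
$$\mathbb E\Big\|\sum_{t\le i}\sum_{k\in\mathcal S_m^t}\mathbf v_k^{(m)}\Big\|^2\le CqM^{1/3}(H^{(m)})^2\qquad\text{for all }m\text{ and all }i\le M .$$

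**Lemma 6.** *Fix one model and drop its index. Suppose it meets $q$ clients per round, and every client once in each frame of $M$ rounds. Let $\mathbf s_i$ be the sum of $\mathbf v_k$ over the clients it meets in the first $i$ rounds of a frame. Suppose $\mathbb E\|\mathbf s_i\|^2\le q^2\Sigma^2$ for all frames and all $i$. Then, with the learning rate of Theorem 2,*
$$\Delta(t)\le\frac{24\kappa B}{\mu t}+\frac{25\kappa^2M^2}{t^2}\Delta(0),\qquad B=\Sigma+\frac{E-1}EH .$$

The two middle rows of Table 1 follow from Lemma 6 with $\Sigma=CH\sqrt N/q$ and $\Sigma=H/q$, respectively. The first value comes from the variance of a sum sampled without replacement.

The last lemma is a direct consequence of (F2).

**Lemma 7.** *Let $\zeta$ be as in (F2), and let $\mathcal K$ be a closed symmetric convex set with $\Pr(\zeta\in\mathcal K)\ge9/10$. Any vectors $u_i$ of norm at most 1 have a signed sum in $100\,\mathcal K$.*

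**Proof of Theorem 2.** By Lemma 5, we may apply Lemma 6 with
$$\Sigma=CH^{(m)}M^{1/6}/\sqrt q=CH^{(m)}M^{2/3}/\sqrt N.\qquad∎$$

**Proof of Lemma 3.** In (F1), each row of $\hat X$ has a constant sum and nonpositive pairwise covariances. The absolute values of the entries of its covariance matrix therefore sum to twice the trace. Since $\|\mathbf v_k^{(m)}\|\le2H^{(m)}$,
$$\mathbb E\|\hat X-X\|_v^2\le8\sum_m(H^{(m)})^2\sum_k\operatorname{Var}(\hat X_{mk}).\tag{8}$$
Take $X=\frac{r^+}rA$ and $A^+=\hat X$. Each row has $qr$ random entries, each of variance at most $1/4$, so some outcome satisfies the bound. ∎

**Proof of Lemma 4.** We assign whole pieces of each row to the two sides, correct the resulting imbalance fractionally, and round. Since $r\ge M^{1/3}$, any fixed power of $\log M$ is $O(r^{1/6})$.

*Step 1: chunks.* Let $\ell=\lceil r^{2/3}\rceil$. List the $qr$ ones of row $m$ in the order $\pi_m$, and set the last one aside if $qr$ is odd. Scan the list two entries at a time. Close the current *chunk* when it has $2\ell$ entries, when it meets at least 9 runs, or when the list ends.

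A chunk that meets 9 runs contains 8 transitions between runs, and no transition lies inside two chunks. The number of chunks in row $m$ therefore satisfies
$$n_m\le\tfrac12qr^{1/3}+\tfrac18\rho_m(A)+1 .\tag{9}$$

For a chunk $I$, let $d_I\in\{0,\pm1\}^N$ be $+1$ on its first half, $-1$ on its second half and zero elsewhere. A chunk meets at most 10 runs, so $d_I$ is a signed sum of at most 11 intervals of $\pi_m$. Hence $\|\sum_kd_I(k)\mathbf v_k^{(m)}\|\le22H^{(m)}$.

For a vector $z$ indexed by the chunks, let $Z(z)$ be the matrix whose row $m$ is $\sum_{I\text{ in row }m}z_Id_I$. Its row sums are zero. For $y\in\mathbb R^N$, let $Y(y)=A\operatorname{diag}(y)/r$. Its column sums are $y$, and its row sums are $Ay/r$.

*Step 2: signs.* Let $\mathcal K$ be the set of pairs $(z,y)$ that satisfy $\|y\|_\infty\le1$ and
$$\|Z(z)\|_v^2\le C_1\sum_mn_m(H^{(m)})^2,\qquad\|Y(y)\|_v^2\le C_1\frac qr\mathcal H^2,$$
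$$\|Ay\|_\infty^2\le C_1qr\log M,\qquad\|Z(z)\|_{\rm op}^2\le C_1qr^{5/3}.$$
This set is closed, symmetric and convex. We claim that for $(z,y)=\zeta$ and a large absolute constant $C_1$, each displayed condition fails with probability at most $1/40$. For the first two this follows from independence and Markov's inequality. For the third it follows from Hoeffding's inequality and a union bound.

For the fourth we use Rudelson's argument [23]. Each column meets at most $r$ chunks, so $\mathbb EZ^{\mathsf T}Z\preceq\sum_Id_Id_I^{\mathsf T}\preceq2\ell r\,\mathrm{Id}$. The rows $Z_m$ are independent and satisfy $\|Z_m\|^2\le qr$. Symmetrize $\sum_mZ_mZ_m^{\mathsf T}$, and apply (F3) conditionally on the rows, inside their span, which has dimension at most $M$. This gives
$$\mathbb E\|Z\|_{\rm op}^2\le2\ell r+\sqrt{8qr\log(2M)}\,\big(\mathbb E\|Z\|_{\rm op}^2\big)^{1/2}.$$
Hence $\mathbb E\|Z\|_{\rm op}^2\le4\ell r+8qr\log(2M)\le Cqr^{5/3}$, and Markov's inequality proves the claim.

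Apply Lemma 7 to the vectors $u_I=\frac1{\sqrt2}(e_I,\,d_I/\sqrt{2\ell})$, where $e_I$ is the coordinate vector of chunk $I$. We obtain signs $z$ with $(z,\sigma/\sqrt{2\ell})\in100\sqrt2\,\mathcal K$, where $\sigma=\sum_Iz_Id_I$ is the vector of column sums of $Z=Z(z)$. Writing $Y=Y(\sigma)$ and $a=A\sigma/r$, and using (9), we have
$$\|Z\|_v^2\le C\big(\rho(A)+qr^{1/3}\mathcal H^2\big),\qquad\|Z\|_{\rm op}\le C\sqrt q\,r^{5/6},\tag{10}$$
$$|Y_{mk}|\le Cr^{-2/3},\qquad\|Y\|_v^2\le Cq\mathcal H^2,\qquad\|a\|_\infty\le C\sqrt{q\log M}\,r^{-1/6}.\tag{11}$$

*Step 3: exact row and column sums.* The matrix $Z-Y$ has zero column sums and row sums $-a$. In particular, the entries of $a$ sum to zero.

The matrix $P=AA^{\mathsf T}/(qr^2)$ is symmetric, stochastic and positive semidefinite. On vectors with zero sum, its norm is at most $\lambda(A)^2\le1/4$. Thus $\phi=\sum_{j\ge0}P^ja$ solves $\phi-P\phi=a$, and by (11),
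$$\|\phi\|_\infty\le\|a\|_\infty\sum_{j\ge0}\min\{1,\sqrt M\,4^{-j}\}\le C\|a\|_\infty\log M\le C\sqrt q .$$
Define
$$Y'_{mk}=\frac{A_{mk}}{qr}\Big(\phi_m-\frac{(A^{\mathsf T}\phi)_k}r\Big).$$
This matrix has zero column sums and row sums $\phi-P\phi=a$. Its entries are at most $C/(\sqrt q\,r)$ in absolute value. Each row thus has $\ell_1$ norm at most $C\sqrt q$, so $\|Y'\|_v^2\le Cq\mathcal H^2$.

It follows that $R=Z-Y+Y'$ is supported on $A$ and has zero row and column sums. For an absolute constant $C_2$, it satisfies
$$|R_{mk}-Z_{mk}|\le C_2r^{-2/3},\qquad\|R\|_v^2\le C\big(\rho(A)+qr^{1/3}\mathcal H^2\big).\tag{12}$$

*Step 4: rounding.* Put $\delta=(C_2+1)r^{-2/3}$, which is at most 1 for $M\ge M_0$. Let
$$X=\frac{r^+}rA+\frac{1-\delta}2R .$$
Its row sums are $qr^+$ and its column sums are $r^+$. On the support of $A$, (12) gives
$$\Big|X_{mk}-\frac12\Big|\le\frac1{2r}+\frac{1-r^{-2/3}}2\le\frac12,\qquad\Big|X_{mk}-\frac{1+Z_{mk}}2\Big|\le\delta .$$
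We may therefore apply (F1), and we set $A^+=\hat X$.

Call an entry with $Z_{mk}=\pm1$ *flipped* if $A^+_{mk}\ne(1+Z_{mk})/2$. Each entry is flipped with probability at most $\delta$. Each row has at most one entry set aside, so (8) gives $\mathbb E\|A^+-X\|_v^2\le8(qr\delta+1)\mathcal H^2$.

Let $u=\lceil2e\,qr\delta\rceil$, so that $M^{1/9}\le u\le Cqr^{1/3}$. By (F1), a given row has $u$ flipped entries of a given sign with probability at most $\binom{qr}u\delta^u\le2^{-u}$. For $M\ge M_0$ we have $2M\,2^{-u}<1/2$. By Markov's inequality, some outcome has fewer than $2u$ flipped entries in every row and also satisfies $\|A^+-X\|_v^2\le Cqr^{1/3}\mathcal H^2$. Fix such an outcome.

*Step 5: the three properties.* Property (i) follows from (12) and the identity $D=\frac{1-\delta}2R+(A^+-X)$.

For (ii), note that $\rho_m(A^+)+\rho_m(A^-)-\rho_m(A)$ counts the adjacent pairs inside a run that the split separates. Such a pair straddles the middle or the end of a chunk, or contains a flipped entry. There are at most $2n_m+4u$ of them, and (9) gives (ii).

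For (iii), write
$$D=\frac Z2+\Big(A^+-\frac{A+Z}2\Big)-\Big(\frac{r^+}r-\frac12\Big)A .$$
The middle matrix has absolute row sums at most $2u+1$ and absolute column sums at most $r$. Its operator norm is thus at most $\sqrt{(2u+1)r}\le C\sqrt q\,r^{2/3}$. The last matrix has norm at most $\sqrt q/2$. With (10), we get $\|D\|_{\rm op}\le C\sqrt q\,r^{5/6}$. Since $A^\pm/r^\pm=A/r\pm D/r^\pm$, property (iii) follows. ∎

**Proof of Lemma 5.** Split $J$ recursively. Blocks at depth $j$ have size $\lfloor r_j\rfloor$ or $\lceil r_j\rceil$, where $r_j=M/2^j$. Suppose first that $M\ge M_0$. Use Lemma 4 at the depths with $r_j\ge2M^{1/3}$, and Lemma 3 below them.

Lemma 4 remains applicable at all these depths. Indeed, $\lambda(J)=0$, and the increments in (iii) along a branch sum to at most $CM^{-1/18}\le1/2$.

Let $\bar\rho_j$ be the average of $\rho$ over the blocks at depth $j$. Then $\bar\rho_0=\mathcal H^2$, and (ii) gives
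$$\bar\rho_{j+1}\le\tfrac58\bar\rho_j+Cqr_j^{1/3}\mathcal H^2 .$$
As $5/8<2^{-1/3}$, we get $\bar\rho_j\le Cqr_j^{1/3}\mathcal H^2$. By (i), the average of $\|D\|_v^2$ at each of these depths obeys the same bound.

Let $A_1,\dots,A_M$ be the leaves, and put $U_i=A_1+\dots+A_i-\frac iMJ$. Define $U_i^A$ in the same way for the leaves below an $r$-block $A$, subtracting $\frac irA$. Then
$$U_i^A=U_i^{A^+}+\frac i{r^+}D\quad(i\le r^+),\qquad U_i^A=U^{A^-}_{i-r^+}+\frac{r-i}{r^-}D\quad(i>r^+).$$
Hence $\|U_i\|_v$ is at most the sum of $\|D\|_v$ over the ancestors of leaf $i$. A block that is split at depth $j$ is an ancestor of at most a fraction $2^{1-j}$ of the leaves. Minkowski's inequality gives
$$\Big(\frac1M\sum_{i=1}^M\|U_i\|_v^2\Big)^{1/2}\le C\sqrt q\,\mathcal H\Big(\sum_{r_j\ge2M^{1/3}}r_j^{1/6}+\sum_{r_j<2M^{1/3}}r_j^{1/2}\Big)\le C\sqrt q\,M^{1/6}\mathcal H .\tag{13}$$
For $M<M_0$, using Lemma 3 at every depth gives the same final bound with a larger absolute constant.

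It remains to pass from the sum over models to each model. Fix the orders. Consider all $M$-tuples of Gram matrices of zero-sum families with $\mathcal H^2\le1$, where each $H^{(m)}$ is taken as small as possible. Each $(H^{(m)})^2$ is a maximum of linear functions of the Gram matrix, so this set is convex and compact.

For a fixed frame, $\frac1M\sum_i\|U_i\|_v^2$ is linear in the tuple. By (13), every tuple has a frame on which this quantity is at most $CqM^{1/3}$. By the minimax theorem, one distribution over frames achieves this bound in expectation for all tuples. Taking tuples in which only family $m$ is nonzero, and rescaling, we get
$$\frac1M\sum_i\mathbb E\Big\|\sum_k(U_i)_{mk}\mathbf v_k^{(m)}\Big\|^2\le CqM^{1/3}(H^{(m)})^2\qquad\text{for every }m .$$

Finally, shift the rounds of the frame cyclically by an independent uniform $\theta$. This replaces $U_i$ by $U_{\theta+i}-U_\theta$, with indices modulo $M$. The bound then holds for each $i$, at the cost of a factor 4. ∎

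**Proof of Lemma 6.** Consider frame $l$, with learning rate $\eta$. Put $x=l+4\kappa$ and $\alpha=E\eta=4/(\mu Mx)$. Following [6], we compare the iterates with the points $\mathbf p_i=\mathbf w_*-\alpha\mathbf s_i/q$. These satisfy $\mathbf p_0=\mathbf p_M=\mathbf w_*$.

Since $\eta<1/L$, a local step is a $(1-\eta\mu)$-contraction. The map $T_i$ performed in round $i+1$ of the frame is therefore a $(1-\eta\mu)^E$-contraction.

Start client $k$ at $\mathbf p_i$. Each local step increases its distance from $\mathbf w_*$ by at most $\eta\|\mathbf v_k\|\le2\eta H$. After $j$ steps, its gradient thus differs from $\mathbf v_k$ by at most $L(\alpha\|\mathbf s_i\|/q+2j\eta H)$. Summing over $j<E$ and averaging over the clients,
$$\|T_i(\mathbf p_i)-\mathbf p_{i+1}\|\le L\alpha^2\Big(\frac{\|\mathbf s_i\|}q+\frac{E-1}EH\Big).$$
The right side has root mean square at most $L\alpha^2B$.

Let $e_l=\Delta((l-1)M)$. Since $(1-\eta\mu)^{EM}\le\exp(-4/x)\le1-2/x$,
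$$e_{l+1}\le\Big(1-\frac2x\Big)e_l+\frac{16\kappa B}{\mu Mx^2}.$$
We have $\frac{x-1}{x^2}\le\frac1{x+1}$ and $\frac{x-2}{x^3}\le\frac1{(x+1)^2}$. Induction on $l$ then gives
$$e_l\le\frac{16\kappa B}{\mu Mx}+\frac{(1+4\kappa)^2}{x^2}\Delta(0).$$
For a round $t$ in frame $l$,
$$\Delta(t)\le e_l+ML\alpha^2B+\alpha\Sigma\le e_l+\frac{8\kappa B}{\mu Mx}.$$
The lemma follows from $Mx\ge t$. ∎

**Proof of Lemma 7.** Conditioning on $\mathcal K$ changes the law of $\zeta$ by at most $1/10$ in total variation. The conditioned law is symmetric. Its distance from its translate by $6u_i/100$ is at most $1/5+0.06\sqrt3<1/3$.

Suppose first that the $u_i$ are rational. Round the conditioned vector to the nearest point of a fine grid that contains all the vectors $6u_i/100$. Rounding commutes with these translations, so it does not increase the distances. The rounded law is finitely supported and has mean zero.

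By (F2), some signed sum of the vectors $u_i/100$ lies within the rounding error of $\mathcal K$. There are finitely many sign patterns and $\mathcal K$ is closed. We may therefore let the mesh tend to zero, and then approximate real $u_i$ by rational vectors in the unit ball. ∎

### A.4 Gain and Idle Clients

**Proof of Theorem 3.** The upper bound on $\Phi(M)$ is Theorem 2. For the lower bound, it suffices to show $\Phi(M)\ge cH/\mu$ for all $M$. Theorem 1 supplies the other term when $M\ge M_0$, and $M^{2/3}/\sqrt N$ is bounded when $M<M_0$.

Give every model the losses
$$F_k(x,y)=\tfrac{\mu_k}2x^2+g_kx+\tfrac\mu2(y-1)^2 .$$
Here $(\mu_k,g_k)=(\mu,H)$ for $\lfloor N/2\rfloor$ clients, $(2\mu,-H)$ for another $\lfloor N/2\rfloor$ clients, and $(\mu,0)$ for the remaining client, if any. The minimizer is $(0,1)$. Alternating the first two types verifies Assumption 3.

Put $\omega_t=\mu E\eta_t$. In round $t$, client $k$ maps $x$ to $x-a_{k,t}(x+g_k/\mu_k)$, where $a_{k,t}=1-(1-\eta_t\mu_k)^E\le2\omega_t$. For large $t$,
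$$b_t:=\frac1N\sum_k\frac{a_{k,t}g_k}{\mu_k}=\frac{\lfloor N/2\rfloor}N\binom E2H\mu\eta_t^2\,(1+o(1))\ge\frac{H\omega_t^2}{13\mu}.$$
Every client trains exactly one model. The average $\bar x_t$ of the first coordinates of the $M$ models therefore satisfies
$$|\bar x_t-\bar x_{t-1}+b_t|\le\frac{2\omega_t}M\sum_m|x^{(m)}_{t-1}| .\tag{14}$$

Let $\Lambda_T=\sum_{T<t\le2T}\omega_t$. Suppose $\Lambda_T<1/2$ for all large $T$. Then $\sum_{u\le t}\omega_u\le\frac12\log_2t+O(1)$, so the error in $y$ is $\Omega(t^{-3/4})$ and the limit superior in the definition of $\Phi$ is infinite.

Otherwise there are arbitrarily large $T$ with $\Lambda_T\ge1/2$. For such a $T$, let $\Delta^*$ be the largest $\Delta^{(m)}(t)$ over all $m$ and all $T\le t\le2T$. Summing (14), taking expectations and using the Cauchy–Schwarz inequality,
$$\frac{H\Lambda_T^2}{13\mu T}\le\sum_{T<t\le2T}b_t\le(2+2\Lambda_T)\Delta^*\le6\Lambda_T\Delta^* .$$
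Hence $\Delta^*\ge H/(156\mu T)$, and $\Phi(M)\ge cH/\mu$. The bounds on $g(M)$ follow by applying the bounds on $\Phi$ at $1$ and at $M$.

For MFA-RR, the upper bound is Lemma 6 with $\Sigma=CH\sqrt N/q$. For the lower bound, take the instance of Theorem 1 and let $t$ be a multiple of $M$. Then $f_1$ is the indicator of a uniformly random set of $q\tau$ clients, so
$$\mathbb EQ_1=\frac{2q\tau(N-q\tau)}N\ge\frac{4N}9 .$$
Use this in (6) in place of (5). A regular learning rate changes by a factor $1+o(1)$ within a frame, so the last paragraph of the proof of Theorem 1 gives (2) with $M$ in place of $M^{2/3}$. ∎

**Proof of Theorem 4.** Treat the clients as machines, and model $m$ as a job that visits them in the order $\pi_m$. Every job and every machine has $M$ operations. By (F5), there is a schedule of length at most $C_0M$, for an absolute constant $C_0$. Repeat it, and in repetition $l$ use the learning rate $4/(\mu EM(l+4\kappa))$.

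Counted in its own updates, each model satisfies the hypothesis of Lemma 6 with $q=1$ and $\Sigma=H^{(m)}$. After $t\ge2C_0M$ rounds it has made at least $t/(2C_0)$ updates, and Lemma 6 gives the claim. ∎
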